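\documentclass[leqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assu}[theo]{Assumption}
\newtheorem{exam}[theo]{Example}
\newtheorem{rem}[theo]{Remark}
\newtheorem{algo}[theo]{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\dl}{\mathrm d}
\newcommand{\ve}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title[When and how accurately to observe]{When and How Accurately to Observe:
Sharp Small-Cost Asymptotics for Diffusion Control with Costly Discrete Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

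\begin{abstract}
We consider a uniformly elliptic controlled diffusion whose controller decides, from its past readings, when to read which sensor and at what noise level. The sensors have additive Gaussian noise and, without that noise, would jointly determine the state. A reading with noise level $\beta$ costs $\kappa/\beta$. We find the exact leading term, as $\kappa\to0$, of the gap between the optimal cost and the fully observed cost. We do so in every dimension, for two classes of nonlinear problems.

Suppose first that the fully observed problem has a smooth value function, a Lipschitz $C^1$ optimal feedback, and a Hamiltonian that grows quadratically away from its minimiser. Then the gap is $(c+o(1))\kappa^{2/5}$, where $c$ is given by a deterministic Riccati scheduling problem. When there are as many sensors as states and their signals have uncorrelated increments, we solve this problem in closed form. The noise variance of a reading should be half the variance accumulated since the previous one, and the filter gain should be $\sqrt3-1$, whatever the dynamics and the costs.

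Suppose next that the feedback is bang-bang, with one input, smooth periodic data, constant volatility, linear sensors and a nondegenerate switching surface. Then the gap is $(c'+o(1))\kappa^{1/2}$, where $c'$ is an integral over that surface, while the best sensing schedule fixed in advance loses order $\kappa^{2/5}$. Both expansions are proved for all prices $\kappa\beta^{-p}$ with $0<p\le2$, with exponents depending on $p$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A controller that pays for its measurements must decide how to act, when to look, and how accurately to look. A robot can take a cheap position fix or an expensive one. A health authority can run small surveys often or large ones rarely. These decisions are coupled: the worth of a measurement depends on where the system is, the location is known only through earlier measurements, and the control determines where the system goes next.

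In the linear quadratic Gaussian (LQG) case the coupling disappears, and the best measurement schedule can be computed in advance. In general the state of the decision problem is a conditional law, and no exact solution is to be expected. We show that, for two broad classes of nonlinear problems, the leading order can be identified when measurements are cheap.

\subsection{Literature review}

Our starting point is the paper of Bayer, Ben Naamia, von Schwerin and Tempone \cite{BBST}. They derive a maximum principle on the belief space for diffusions observed at prescribed times with a controlled noise level $\beta$, and their main sensing example charges $\kappa/\beta$ per reading. The dynamic programming equation is studied in \cite{BDRT}. Numerical upper and lower bounds are developed in \cite{BBST2}, which also considers switching controls. The conclusion of \cite{BBST} describes good sensing policies qualitatively, and proposes as future work to let the controller choose the observation times. That is the problem treated here.

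For LQG systems, Meier, Peschon and Dressler \cite{MPD} reduced measurement control to the deterministic control of a Riccati equation. Later work on linear models includes \cite{LFD,DS,Pan}. Nonlinear problems with costly observations have been studied through quasi-variational inequalities and fixed point equations, usually with noiseless readings of a process \cite{AF,DE,RT}. In economics, Reis \cite{Reis} gives small-cost approximations of the time between noiseless observations.

When the sensor is not controlled, Picard \cite{Pic} showed that simple filters are asymptotically optimal for small observation noise. Bozkurt, Mahajan, Nayyar and Ouyang \cite{BMNO} bound the loss of certainty equivalent control from above. Zhong \cite{Zh} finds the leading cost of holding actions fixed between updates in jump control.

The reduction of a problem with small frictions to an ergodic cell problem is familiar from mathematical finance; see Soner and Touzi \cite{ST}, Fukasawa \cite{Fu}, and Cai, Rosenbaum and Tankov \cite{CRT}. We borrow this idea. In those papers the state is observed for free and acting is costly. Here the friction changes the controller's filtration, so a lower bound has to cover all adaptive experimental designs and the non-Gaussian posteriors that they produce. We handle this by a local comparison with a Gaussian experiment, in the spirit of Le Cam \cite{LC}. Our refinement near a switching surface resembles adaptive time stepping for discontinuous drifts \cite{NSS}. We know of no earlier sharp asymptotics for the joint choice of control, observation times and noise levels in a nonlinear diffusion.

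\subsection{Our contribution}

We state our three contributions for the price $\kappa/\beta$. Let $V_\kappa$ be the optimal cost and $V_0$ the fully observed cost.

First, we identify the limit of $\kappa^{-2/5}(V_\kappa-V_0)$ when the fully observed feedback is smooth and nondegenerate, the noise is elliptic and the sensor map is bi-Lipschitz (Theorem~\ref{th:smooth}). The dynamics and the sensors may be nonlinear, the volatility may be controlled, and no convexity in the state is needed.

Second, we identify the limit of $\kappa^{-1/2}(V_\kappa-V_0)$ for periodic single-input bang-bang problems with constant volatility, linear sensors and a nondegenerate switching surface (Theorem~\ref{th:switch}). In this class, schedules fixed in advance lose order $\kappa^{2/5}$. Adaptive sensing, which gains nothing in the LQG case, therefore improves the exponent.

Third, we solve the smooth case explicitly when there are as many sensors as states and their signals have uncorrelated increments (Theorem~\ref{th:explicit}). A filter with a universal constant gain comes arbitrarily close to the optimal coefficient, without particles or covariance matrices. Conversely, every asymptotically optimal strategy spends its sensing budget at the noise levels and at the rates that we compute.

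\subsection{Organization of the paper}

Section~\ref{sec:model} formulates the problem and states the two expansions. Section~\ref{sec:explicit} gives the explicit strategy. Section~\ref{sec:concl} discusses limitations and open questions. The proofs are in the appendices.

\subsection{Notation}

We write $A\lesssim B$ if $A\le KB$ for a constant $K$ that does not depend on $\kappa$ or on the running variables. We write $A\asymp B$ if also $B\lesssim A$. For a matrix, $|\cdot|$ is the Frobenius norm and $\preceq$ is the order of quadratic forms. The symbol $\nabla$ denotes derivatives in the state variable, and $a\wedge b=\min(a,b)$.

\section{Stochastic Optimal Control with Costly Discrete Observations}\label{sec:model}

\subsection{Problem formulation}

The state $X_t\in\R^d$ and the scalar readings $Y_n$ satisfy
\begin{equation}\label{eq:model}
\begin{aligned}
\dl X_t&=b(t,X_t,\alpha_t)\,\dl t+\sigma(t,X_t,\alpha_t)\,\dl W_t,&& t\in[0,T],\\
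Y_n&=h_{i_n}(X_{\tau_n})+\beta_n\xi_n,&& n=1,2,\dots
\end{aligned}
\end{equation}
Here $W$ is a $d$-dimensional Wiener process, $h=(h_1,\dots,h_m)$ lists the sensors, and the $\xi_n$ are standard normal. The controller may use a random seed. The seed, $X_0$, $W$ and the $\xi_n$ are independent.

\begin{defi}[Admissible strategies]
A strategy $u$ specifies times $0\le\tau_1\le\tau_2\le\dots\le T$, sensors $i_n\in\{1,\dots,m\}$, noise levels $\beta_n>0$, and a control $\alpha_t\in\mathcal A$. We require that
\begin{itemize}
\item $(\tau_n,i_n,\beta_n)$ is a Borel function of the seed and $Y_1,\dots,Y_{n-1}$;
\item on $[\tau_n,\tau_{n+1})$, with $\tau_0=0$, the control is a Borel function of $t$, the seed and $Y_1,\dots,Y_n$;
\item almost surely $\tau_n=T$ for some $n$, and $\E\int_0^T|\alpha_t|^2\dl t<\infty$.
\end{itemize}
Only the readings with $\tau_n<T$ are made, and sums over $n$ run over these. The strategy is \emph{prescheduled} if all the triples $(\tau_n,i_n,\beta_n)$ are deterministic.
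\end{defi}

Fix $p\in(0,2]$. The objective is
\[
J_\kappa(u)=\E\Big[\int_0^Tf(t,X_t,\alpha_t)\,\dl t+g(X_T)+\kappa\sum_n\beta_n^{-p}\Big],
\qquad V_\kappa=\inf_uJ_\kappa(u).
\]

\begin{rem}[The price of a reading]
The price in \cite{BBST} corresponds to $p=1$. A vector observation is a group of simultaneous readings, so our lower bounds apply to every observation grid in that model. Sensor-dependent prices $\kappa k_i\beta^{-p}$ reduce to ours on replacing $h_i$ by $k_i^{-1/p}h_i$. For $p>2$ information is free: $N$ readings with noise $\sqrt N\beta$ are as good as one with noise $\beta$, and their total price tends to zero.
\end{rem}

Let $\mathcal G_a$ be the generator of $X$ under the action $a$. Let $v$ solve the fully observed Hamilton--Jacobi--Bellman equation
\begin{equation}\label{eq:HJB}
\min_{a\in\mathcal A}\cH(t,x,a)=0,\qquad v(T,\cdot)=g,\qquad\text{where }\cH:=\partial_tv+\mathcal G_av+f,
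\end{equation}
and put $V_0=\E v(0,X_0)$. Under either set of assumptions below, It\^o's formula gives
\begin{equation}\label{eq:excess}
\cE_\kappa(u):=J_\kappa(u)-V_0=\E\Big[\int_0^T\cH(t,X_t,\alpha_t)\,\dl t+\kappa\sum_n\beta_n^{-p}\Big].
\end{equation}
We call the two nonnegative terms the \emph{loss} and the \emph{expenditure}.

\subsection{Smooth feedback}

\begin{assu}\label{as:A}\leavevmode
\begin{enumerate}[(i)]
\item $\mathcal A=\R^{d_\alpha}$. The coefficients $b,\sigma$ are continuous, and Lipschitz in $(x,a)$ uniformly in $t$. Both $\sigma$ and $\sigma^{-1}$ are bounded. The cost $f$ is continuous with at most quadratic growth, and $\E|X_0|^4<\infty$.
\item $h$ is $C^1$ and $|h(x)-h(x')|\asymp|x-x'|$.
\item Equation \eqref{eq:HJB} has a solution $v\in C^{1,2}$ with $|\nabla v|\lesssim1+|x|$. There are a continuous feedback $a^*(t,x)$, with $\nabla a^*$ bounded and continuous, and a continuous symmetric matrix $M(t,x)$, such that
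\[
\cH(t,x,a^*+a)\asymp|a|^2,\qquad \cH(t,x,a^*+a)=a^\top Ma+o(|a|^2)\quad(a\to0).
\]
The second relation holds locally uniformly in $(t,x)$.
\end{enumerate}
\end{assu}

\begin{exam}\label{ex:quad}
Let $b=b_0(x)+Ba$, $\sigma=\sigma(x)$ and $f=f_0(x)+\frac12a^\top Ra$ with $R\succ0$. Then $a^*=-R^{-1}B^\top\nabla v$ and $M=R/2$, so (iii) asks only for a classical solution with bounded Hessian. This holds in the LQG case. By classical parabolic theory \cite{LSU}, it also holds for all smooth periodic $b_0,\sigma,f_0,g$ with $\sigma$ invertible.
\end{exam}

Let $X^*$ be the state under the feedback $a^*$. Define the local matrices
\begin{equation}\label{eq:GD}
\sigma^*(t,x)=\sigma(t,x,a^*(t,x)),\qquad G=\nabla h\,\sigma^*,\qquad D=M^{1/2}\,\nabla a^*\,\sigma^*.
\end{equation}
Over a short time the controller has to track $DW$ by buying readings of $GW$. This leads to the following deterministic problem.

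\begin{defi}[Riccati cell problem]
A \emph{schedule} $\pi$ on $[0,L)$ is a finite list of triples $(r_n,i_n,\beta_n)$ ordered in time. Its Kalman covariance $P^\pi_r$ starts from $0$, satisfies $\dot P=I$ between readings, and jumps at a reading $(r,i,\beta)$ according to
\[
P\longmapsto P-\frac{PG_i^\top G_iP}{\beta^2+G_iPG_i^\top},
\]
where $G_i$ is the $i$th row of $G$. With $G$ and $D$ frozen at $(t,x)$, put
\begin{equation}\label{eq:cell}
w_L(t,x)=\inf_\pi\Big[\int_0^L\tr(DP_r^\pi D^\top)\,\dl r+\sum_n\beta_n^{-p}\Big],
\qquad\lambda(t,x)=\sup_{L>0}\frac{w_L(t,x)}L .
\end{equation}
\end{defi}

\begin{theo}[Price of sensing for a smooth feedback]\label{th:smooth}
Under Assumption~\ref{as:A}, the function $\lambda$ is bounded and
\[
\lim_{\kappa\to0}\ \kappa^{-\frac2{4+p}}\,(V_\kappa-V_0)=\E\int_0^T\lambda(t,X_t^*)\,\dl t .
\]
\end{theo}

\noindent\emph{Proof.} See Appendix~\ref{app:smooth}.

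\begin{rem}[Asymptotic separation]
The strategies constructed in the proof apply $a^*(t,\hat X_t)$, where $\hat X$ comes from a locally linear filter. Thus steering the state in order to learn, even through its volatility, gains nothing at leading order. The schedule does depend on the estimated state, through $G$ and $D$.
\end{rem}

\subsection{Bang-bang feedback}

\begin{assu}\label{as:B}\leavevmode
\begin{enumerate}[(i)]
\item $\mathcal A=[-1,1]$, $b=b_0(x)+ab_1(x)$ and $f=f_0(x)+af_1(x)$. The functions $b_0,b_1,f_0,f_1,g$ are smooth and $\mathbb Z^d$-periodic. The matrix $\sigma$ is constant and invertible. The law of $X_0$ on $\T^d=\R^d/\mathbb Z^d$ has a continuous density.
\item $h(x)=Cx$ with $C$ injective.
\item Let $\psi=b_1\cdot\nabla v+f_1$. For each $t\in[0,T]$, the set $\Sigma_t=\{x\in\T^d:\psi(t,x)=0\}$ is nonempty, and $\nabla\psi\ne0$ on it.
\end{enumerate}
\end{assu}

Under (i), equation \eqref{eq:HJB} is a semilinear heat equation with a Lipschitz nonlinearity. By Schauder theory \cite{LSU}, its periodic solution lies in the parabolic H\"older space $C^{5/4,5/2}$. Hence $\nabla\psi$ is continuous and
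\begin{equation}\label{eq:taylor}
|\psi(t',x')-\psi(t,x)-\nabla\psi(t,x)\cdot(x'-x)|\lesssim|t'-t|^{3/4}+|x'-x|^{3/2}.
\end{equation}
Moreover $\cH=\ell(\psi,a)$, where $\ell(z,a):=|z|+az$, and the optimal feedback is $a^*=-\sgn\psi$. Let $q_t^*$ be the density on $\T^d$ of the state under this feedback.

\begin{exam}
Take $d=1$, $b=a$, $f=0$ and $g=-\cos2\pi x$. By symmetry and the strong maximum principle, $\Sigma_t=\{0,\frac12\}$. Hopf's lemma gives (iii).
\end{exam}

Near $\Sigma_t$ the controller has to track the sign of a Brownian motion. The cell problem is now stochastic.

\begin{defi}[Switching cell problem]
Let $G=C\sigma$. Consider strategies on $[0,L)$ that buy readings $(GW_r)_i+\beta\xi$ of a standard Wiener process and choose actions $a_r\in[-1,1]$. For $z\in\R$ and $\nu\in\R^d$ put
\begin{equation}\label{eq:cell2}
\tilde w_L(z,\nu)=\inf\E\Big[\int_0^L\ell(z+\nu\cdot W_r,a_r)\,\dl r+\sum_n\beta_n^{-p}\Big],
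\qquad\Lambda(\nu)=\sup_{L>0}\frac1L\int_\R\tilde w_L(z,\nu)\,\dl z .
\end{equation}
\end{defi}

\begin{theo}[Price of sensing for a bang-bang feedback]\label{th:switch}
Under Assumption~\ref{as:B},
\begin{equation}\label{eq:switch}
\lim_{\kappa\to0}\ \kappa^{-\frac2{3+p}}\,(V_\kappa-V_0)
=\int_0^T\!\!\int_{\Sigma_t}\Lambda(\sigma^\top\nabla\psi)\,\frac{q_t^*}{|\nabla\psi|}\,\dl S\,\dl t\ \in(0,\infty),
\end{equation}
where $\dl S$ is surface measure. The optimal cost $V_\kappa^{\rm pre}$ over prescheduled strategies satisfies
\[
V_\kappa^{\rm pre}-V_0\asymp\kappa^{\frac2{4+p}}\qquad(\kappa\to0).
\]
\end{theo}

\noindent\emph{Proof.} See Appendix~\ref{app:switch}.

\medskip
For $d=m=p=1$, $C=1$ and $\sigma>0$, Brownian scaling turns \eqref{eq:switch} into
\[
V_\kappa-V_0\sim c_\star\,\sigma\sqrt\kappa\int_0^T\sum_{x\in\Sigma_t}|\partial_x\psi(t,x)|^{1/2}\,q_t^*(x)\,\dl t .
\]
The universal constant $c_\star$ is the value of $\Lambda$ for $G=\nu=1$.

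\section{An explicit sensing strategy}\label{sec:explicit}

\subsection{Solution of the cell problem}

In this section Assumption~\ref{as:A} holds, $m=d$, and $GG^\top$ is diagonal at every $(t,x)$. We call this the \emph{uncorrelated case}. It includes every one-dimensional problem with one sensor, and every problem with $h(x)=x$ and diagonal $\sigma$. The drift and the costs may couple the coordinates in any way. With $\mathbf e_i$ the $i$th unit vector, put
\[
\varsigma_i=|G_i|,\qquad\gamma_i=|DG^{-1}\mathbf e_i|^2 .
\]
Thus $\varsigma_i$ is the volatility of the $i$th signal, and $\gamma_i$ is the loss per unit of squared error in that signal.

For $p<2$ let
\[
\theta_p=\sqrt{\frac{2-p}{2+p}},\qquad Q_p=(2\theta_p)^{\frac p2-1}(1-\theta_p^2)^{-\frac p2},\qquad\omega_p=\frac{2\theta_p}{1+\theta_p},
\]
and let $Q_2=1$. For $\gamma>0$ define
\begin{equation}\label{eq:lam}
\bar P(\gamma,\varsigma)=\Big(\frac{(2+p)Q_p\,\varsigma^2}{2\gamma}\Big)^{\frac2{4+p}},
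\qquad\lambda_p(\gamma,\varsigma)=\frac{4+p}{2+p}\,\gamma\bar P ,
\end{equation}
and set $\lambda_p(0,\varsigma)=0$. For $p<2$ define also
\begin{equation}\label{eq:tuning}
\Delta_*(\gamma,\varsigma)=\frac{2\theta_p\bar P}{\varsigma^2},\qquad
\beta_*(\gamma,\varsigma)^2=\frac p{2(2-p)}\,\varsigma^2\Delta_* .
\end{equation}

\subsection{A constant-gain algorithm}

Since $m=d$, the bi-Lipschitz map $h$ is a bijection of $\R^d$.

\begin{algo}\label{algo}
Let $p<2$, $\ve>0$ and $\delta=\kappa^{1/(4+p)}$. Store a vector $\hat h\in\R^d$ and put $\hat X=h^{-1}(\hat h)$.
\begin{enumerate}[1.]
\item At time $0$, read each sensor with noise $\delta$ and let $\hat h$ be the result.
\item At all times apply $\alpha_t=a^*(t,\hat X_t)$.
\item After a reading of sensor $i$ at time $t$, evaluate $(\gamma_i+\ve,\varsigma_i)$ at $(t,\hat X_t)$ and insert it in \eqref{eq:tuning}. Book the next reading of that sensor for time $t+\delta^2\Delta_*$, with noise $\delta\beta_*$.
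\item When that reading $Y$ arrives, replace $\hat h_i$ by $\hat h_i+\omega_p(Y-\hat h_i)$.
\end{enumerate}
\end{algo}

\begin{theo}[Optimal sensing in the uncorrelated case]\label{th:explicit}
In the uncorrelated case the following hold, with $\delta=\kappa^{1/(4+p)}$.
\begin{enumerate}[(i)]
\item $\lambda=\sum_i\lambda_p(\gamma_i,\varsigma_i)$.
\item If $p<2$, the strategy $u_{\kappa,\ve}$ of Algorithm~\ref{algo} satisfies
\[
\lim_{\ve\to0}\ \limsup_{\kappa\to0}\ \delta^{-2}\big(J_\kappa(u_{\kappa,\ve})-V_\kappa\big)=0 .
\]
\item Let $p<2$, and let $u_\kappa$ be any strategies with $J_\kappa(u_\kappa)-V_\kappa=o(\delta^2)$. For all bounded uniformly continuous functions $\varphi_1,\dots,\varphi_d$ on $[0,T]\times\R^d\times(0,\infty)$,
\[
\delta^{-2}\,\E\sum_n\frac\kappa{\beta_n^p}\,\varphi_{i_n}\Big(\tau_n,X_{\tau_n},\frac{\beta_n}\delta\Big)
\longrightarrow\frac2{4+p}\sum_i\E\int_0^T\lambda_p(\gamma_i,\varsigma_i)\,\varphi_i\big(t,X_t^*,\beta_*(\gamma_i,\varsigma_i)\big)\,\dl t .
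\]
Here $\gamma_i,\varsigma_i$ are evaluated at $(t,X_t^*)$, and the integrand is zero where $\gamma_i=0$.
\end{enumerate}
\end{theo}

\noindent\emph{Proof.} See Appendix~\ref{app:explicit}.

\medskip
For the price $\kappa/\beta$, Theorems~\ref{th:smooth} and~\ref{th:explicit} give
\[
V_\kappa=V_0+\frac{5\cdot6^{1/5}}{2\sqrt3}\;\kappa^{2/5}\sum_i\E\int_0^T\gamma_i^{3/5}\varsigma_i^{4/5}(t,X_t^*)\,\dl t+o(\kappa^{2/5}).
\]
The time between readings, the noise variance and the gain are
\[
\Delta_i=\Big(\frac{6\kappa^2}{\gamma_i^2\varsigma_i^6}\Big)^{1/5},\qquad
\beta_i^2=\tfrac12\varsigma_i^2\Delta_i,\qquad\omega_1=\sqrt3-1 .
\]
At leading order, two fifths of the gap is expenditure and three fifths is loss.

\begin{rem}[Discrete or continuous observation]
The controller is free to imitate a continuous observation stream by taking many weak readings. Part (iii) shows that for $p<2$ this accounts for a vanishing part of the normalised expenditure. As $p\uparrow2$, both $\Delta_*$ and $\omega_p$ tend to zero, which is the regime of the Kalman--Bucy filter.
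\end{rem}

\subsection{Example: LQG and non-LQG costs}

In Example~\ref{ex:quad}, take $h(x)=x$, $B=I$, $R=r_0I$ and $\sigma=\sigma_0I$, as in the experiments of \cite{BBST}. Then $\varsigma_i=\sigma_0$ and $\gamma_i=|\nabla\partial_iv|^2/(2r_0)$. For $p=1$, coordinate $i$ should be read at a rate proportional to $|\nabla\partial_iv|^{4/5}$. In the LQG case this rate depends on time only, in agreement with \cite{MPD}. For smooth periodic obstacle penalties it is largest where the fully observed value function is most curved.

\section{Conclusion}\label{sec:concl}

\subsection*{Summary of contributions}
Under Assumption~\ref{as:A} or~\ref{as:B}, the problem with cheap measurements reduces at leading order to the fully observed problem and a Gaussian cell problem. For the price $\kappa/\beta$, the scale of the gap is $\kappa^{2/5}$ in the first case. In the second case it is $\kappa^{1/2}$, and only adaptive sensing attains it. In the uncorrelated smooth case, the optimal rates and noise levels are explicit.

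\subsection*{Limitations}
The results are asymptotic, and we give no rate for the remainder. The noise must be elliptic, and the noiseless sensors must determine the state. The discontinuous obstacle penalty of \cite{BBST} is not covered by Assumption~\ref{as:A}. We have no closed form for $\lambda$ with correlated signals, or for $c_\star$. The algorithm requires the fully observed feedback and its derivative, and we have not tested it numerically.

\subsection*{Future directions}
Inertial systems with position sensors should lead to other exponents, and bang-bang problems with several inputs to a sum over switching surfaces. It would also be useful to find the next term of the expansion, since any benefit of steering towards regions where sensing is cheap must appear beyond the leading order.

\appendix

\section{Proofs for Section~\ref{sec:model}}

Let $\cF_t$ be generated by the seed, $X_0$, $(W_s)_{s\le t}$ and the readings made strictly before $t$. Given $\cF_t$, the later increments of $W$ and the unused $\xi_n$ keep their laws. The rest of a strategy is therefore a strategy started from the known state $X_t$. We use this fact whenever we cut time into blocks. We also use the inequality
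\begin{equation}\label{eq:prec}
\sum_n\beta_n^{-2}\le\Big(\sum_n\beta_n^{-p}\Big)^{2/p},
\end{equation}
which holds because $p\le2$.

\subsection{Three lemmas on the Gaussian model}

In the \emph{Gaussian model} the hidden process is a standard Wiener process $W$, and the readings are $(GW_r)_i+\beta\xi$ for a fixed matrix $G$.

\begin{lem}[Adaptive designs]\label{lem:post}
Under any strategy in the Gaussian model, the law of $W_r$ given the seed and the readings up to time $r$ is Gaussian with covariance $P_r^\pi$, where $\pi$ is the realised schedule. Moreover,
\begin{equation}\label{eq:Pbounds}
\Big(r^{-1}+|G|^2\sum_{r_n\le r}\beta_n^{-2}\Big)^{-1}I\ \preceq\ P_r^\pi\ \preceq\ rI .
\end{equation}
\end{lem}

\begin{proof}
Fix the seed. The schedule is a function of the readings. The likelihood of the readings, as a function of $W$, is therefore the same as for the deterministic schedule $\pi$. Bayes' rule gives the first claim, and the upper bound is clear. For the lower bound, reveal in addition the bridge $W_s-(s/r)W_r$, $s\le r$, which is independent of $W_r$. Each reading then observes $(r_n/r)G_{i_n}W_r$ with noise $\beta_n$, and adds at most $|G|^2\beta_n^{-2}I$ to the precision matrix.
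\end{proof}

The cell problems start from a known state, which would be infinitely expensive to observe. The next lemma shows that an initial uncertainty of order one does no harm.

\begin{lem}[Late start]\label{lem:late}
For every strategy in the Gaussian model on $[0,L+1)$ there is one that makes no reading before time $1$, has the same joint law of $(W_r,a_r)_{r\ge1}$, and has no larger expected expenditure. Bounds on the expenditure and on the number of readings are preserved. So is the property of being prescheduled.
\end{lem}

\begin{proof}
Draw a Brownian bridge $\mathsf b$ on $[0,1]$ from the seed. Put $W_r'=rW_1+\mathsf b_r$ for $r\le1$ and $W'_r=W_r$ for $r\ge1$. Then $W'$ is a Wiener process, and we run the given strategy on $W'$. A reading requested at a time $r\in(0,1)$ is
\[
(GW_r')_i+\beta\xi=r\big[(GW_1)_i+(\beta/r)\xi\big]+(G\mathsf b_r)_i .
\]
It can be produced at time $1$, at the price $(\beta/r)^{-p}\le\beta^{-p}$. We produce all such readings at time $1$, in the order requested. Readings at $r=0$ are pure noise and are drawn from the seed.
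\end{proof}

\begin{lem}[Perturbed signals]\label{lem:pert}
Let $c_i(\beta)\ge\frac12\beta^{-p}$ be Borel prices, and let $w_L^c$ be the value \eqref{eq:cell} with these prices. Run a strategy on $[0,L)$, with a fixed seed and actions $a_r\in\R^{d_\alpha}$, on the readings $y_n=(S_{r_n})_{i_n}+\beta_n\xi_n$. Assume that $\xi_n$ is independent of $(W,y_1,\dots,y_{n-1},S_{r_n})$, and put $\ve^2=\E\sup_{r\le L}|S_r-GW_r|^2$. For $B\ge w_L^c$, $B>0$, the capped cost
\[
\mathcal C_B=\int_0^L\big(|a_r-DW_r|^2\wedge B\big)\,\dl r+B\wedge\sum_nc_{i_n}(\beta_n)
\]
satisfies
\[
\E\,\mathcal C_B\ge w_L^c-\frac{3L^3|D|^4}B-(L+1)B(2B)^{1/p}\ve .
\]
\end{lem}

\begin{proof}
Stop the strategy just before a reading that would take the expenditure above $B$ or the number of readings above $N$. Let $\varrho$ be the time at which this happens, with $\varrho=L$ if it never does. Define
\[
\Phi=\int_0^\varrho\big(|a_r-DW_r|^2\wedge B\big)\,\dl r+\mathbf 1_{\{\varrho=L\}}\sum_nc_{i_n}(\beta_n)+\mathbf 1_{\{\varrho<L\}}B .
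\]
This is a function of $W$ and the stopped readings, with values in $[0,(L+1)B]$. Also $\E\Phi\le\E\,\mathcal C_B+B\,\PP(\text{more than $N$ readings})$.

Let $\mathbb Q$ be the law of $W$ and the stopped readings when the same decision rules are run in the Gaussian model. By the chain rule, convexity and \eqref{eq:prec}, the relative entropy of the actual law with respect to $\mathbb Q$ is at most
\[
\frac12\,\E\sum_{n\text{ before stopping}}\frac{|S_{r_n}-GW_{r_n}|^2}{\beta_n^2}\le\frac12(2B)^{2/p}\ve^2 .
\]
Pinsker's inequality gives $\E\Phi\ge\E^{\mathbb Q}\Phi-(L+1)B(2B)^{1/p}\ve$.

Under $\mathbb Q$, condition on the readings up to time $r$. They determine $a_r$ and the event $\{r<\varrho\}$. By Anderson's inequality \cite{An}, a centred Gaussian vector $\mathsf N$ gives no more mass to a translated ball than to the centred one. Hence, for every $a$,
\[
\E\big(|a-\mathsf N|^2\wedge B\big)\ge\E\big(|\mathsf N|^2\wedge B\big)\ge\E|\mathsf N|^2-3(\E|\mathsf N|^2)^2/B .
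\]
By Lemma~\ref{lem:post}, we may therefore replace the integrand in $\Phi$ by $\tr(DP_r^\pi D^\top)$, at an expense of at most $3L^3|D|^4/B$. After this replacement $\Phi\ge w_L^c$ on $\{\varrho=L\}$, and $\Phi\ge B\ge w_L^c$ otherwise. Let $N\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:smooth}}\label{app:smooth}

Put $\delta=\kappa^{1/(4+p)}$, so that a reading with noise $\delta\beta$ costs $\delta^4\beta^{-p}$.

For use in Appendix~\ref{app:explicit}, we prove the lower bound with tilted prices. Let $\varphi_1,\dots,\varphi_m$ be uniformly continuous with $|\varphi_i|\le\frac12$. Let $\cE_\kappa^\varphi$ be \eqref{eq:excess} with the $n$th price multiplied by $1+\varphi_{i_n}(\tau_n,X_{\tau_n},\beta_n/\delta)$. Let $w_L^\varphi(t,x)$ and $\lambda^\varphi(t,x)$ be given by \eqref{eq:cell} with the prices $c_i(\beta)=\beta^{-p}(1+\varphi_i(t,x,\beta))$.

\medskip\noindent\textbf{Step 1: the cell problem.}
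The Kalman covariance is monotone in its initial value. Resetting it to zero at time $L$ gives $w_{L+L'}^\varphi\ge w_L^\varphi+w_{L'}^\varphi$. By Fekete's lemma, $w_L^\varphi/L\to\lambda^\varphi$. Each $w_L^\varphi$ is an infimum of continuous functions, hence Borel.

By Assumption~\ref{as:A}, $G$ and $D$ are bounded, and $G^\top G\succeq\eta^2I$ for a constant $\eta>0$. Reading every sensor with $\beta=1$ at the positive integers keeps $P\preceq(1+\eta^{-2})I$. So $\lambda^\varphi$ is bounded.

\medskip\noindent\textbf{Step 2: lower bound on one block.}
Fix $L$, and let $\delta\to0$ and $(t_\delta,x_\delta)\to(t,x)$. For each $\delta$, take a strategy with a fixed seed on $[t_\delta,t_\delta+L\delta^2)$, started from $x_\delta$. Write its loss plus its tilted expenditure as $\delta^4\mathsf C_\delta$. We claim that
\begin{equation}\label{eq:block}
\liminf\E\,\mathsf C_\delta\ge w_L^\varphi(t,x).
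\end{equation}
We may assume that $\E\,\mathsf C_\delta$ is bounded. In this step $M,\sigma^*,G,D$ are evaluated at $(t,x)$. Write $s=t_\delta+\delta^2r$, let $W_r$ denote the rescaled Wiener process, and put
\begin{gather*}
Z_r=\frac{X_s-x_\delta}\delta,\qquad S_r=\frac{h(X_s)-h(x_\delta)}\delta,\\
e_r=\frac{\alpha_s-a^*(s,X_s)}\delta,\qquad a_r=M^{1/2}\,\frac{\alpha_s-a^*(s,x_\delta)}\delta .
\end{gather*}
The centred and rescaled readings are readings of $S$, and $a_r$ is a function of those made up to time $r$. So Lemma~\ref{lem:pert} applies.

The lower bound on $\cH$ shows that $\E\int_0^L|e_r|^2\dl r$ is bounded. We have $\dl Z=\delta b\,\dl r+\sigma\,\dl W$ with $|b|\lesssim1+\delta|Z|+\delta|e|$. By Gronwall's lemma, $\E\sup|Z|^2$ is bounded. Hence $\sigma(s,X_s,\alpha_s)\to\sigma^*$ boundedly and in measure, and Doob's inequality gives $\E\sup|Z-\sigma^*W|^2\to0$. Since $\nabla h$ and $\nabla a^*$ are bounded and continuous,
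\[
\E\sup_r|S_r-GW_r|^2\to0,\qquad\E\sup_r\big|M^{1/2}e_r-(a_r-DW_r)\big|^2\to0 .
\]
Fix $B$. Where $|e_r|$ exceeds a constant depending on $B$, we have $\delta^{-2}\cH\ge B$. Elsewhere $\delta^{-2}\cH=|M^{1/2}e_r|^2+o(1)$, uniformly in $r$, in probability. By uniform continuity of $\varphi$, the ratio of each tilted price to its frozen version tends to $1$, uniformly in $n$, in probability. Thus the bounded variable $(\mathcal C_B-\mathsf C_\delta)^+$ tends to zero in probability. Apply Lemma~\ref{lem:pert} and let $B\to\infty$ to obtain \eqref{eq:block}.

\medskip\noindent\textbf{Step 3: lower bound.}
Take strategies $u_\kappa$ along a sequence $\kappa\to0$ for which $\delta^{-2}\cE_\kappa^\varphi(u_\kappa)$ has a finite limit. Then $\E\int_0^T|\alpha_t-a^*(t,X_t)|^2\dl t\lesssim\delta^2$. By Gronwall's lemma $\E\sup|X-X^*|^2\to0$, and along a subsequence the convergence is almost sure.

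Let $t_j=jL\delta^2$. Let $\delta^4\mathsf c_j$ be the conditional tilted cost of the block $[t_j,t_{j+1})$ given $\cF_{t_j}$, with $\mathsf c_j=0$ if the block is incomplete. If $j(t)$ is the index of the block containing $t$, then
\[
\delta^{-2}\cE_\kappa^\varphi(u_\kappa)\ge\frac1L\,\E\int_0^T\mathsf c_{j(t)}\,\dl t .
\]
By \eqref{eq:block}, almost surely $\liminf\mathsf c_{j(t)}\ge w_L^\varphi(t,X_t^*)$ for $t<T$. We apply Fatou's lemma, first in $\kappa$ and then in $L$. It follows that, for all strategies $u_\kappa$,
\begin{equation}\label{eq:lower}
\liminf_{\kappa\to0}\delta^{-2}\cE_\kappa^\varphi(u_\kappa)\ge\E\int_0^T\lambda^\varphi(t,X_t^*)\,\dl t .
\end{equation}

\medskip\noindent\textbf{Step 4: linear rules for one block.}
From now on $\varphi=0$ and $L$ is fixed. A \emph{rule} $\pi$ is a schedule on $[0,L)$ together with an estimator $\hat z_r\in\R^d$. The estimator is linear in the readings up to time $r$, with piecewise constant coefficients.

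Given $(t,x)$, put $C=\nabla h(x)$ and
\[
Z_r=-\eta(C^\top C)^{-1}C^\top\xi+\sigma^*W_r,\qquad\xi\sim\mathcal N(0,I_m).
\]
Feed the rule with readings of $CZ$, and define
\[
F_\pi(t,x)=\E\int_0^L\big|M^{1/2}\nabla a^*\,(Z_r-\hat z_r)\big|^2\dl r+\sum_n\beta_n^{-p}.
\]
This function is bounded and continuous.

We claim that $\inf_\pi F_\pi\le w_{L+1}$. Apply Lemma~\ref{lem:late} to a schedule on $[0,L+1)$ and its Kalman filter. The new schedule is deterministic, and its own Kalman filter is at least as accurate as the simulated one. Shifting time by $1$ gives a rule with the required cost when $(\sigma^*)^{-1}Z_0$ has covariance $I$. The actual covariance is $\eta^2(G^\top G)^{-1}\preceq I$, which can only reduce the mean square error of a linear estimator.

By the Lindel\"of property, $\inf_\pi F_\pi$ is an infimum over countably many rules. By dominated convergence there is a finite set $\Pi$ of rules with $\E\int_0^T\min_\Pi F_\pi\le\E\int_0^T(w_{L+1}+1)$, the functions being evaluated at $(t,X_t^*)$. Take probability weights $\chi_\pi(t,x)$ proportional to $e^{-NF_\pi(t,x)}$, with $N$ so large that $F:=\sum_\Pi\chi_\pi F_\pi\le\min_\Pi F_\pi+1$.

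\medskip\noindent\textbf{Step 5: upper bound.}
At each $t_j$, read all the sensors with noise $\eta\delta$, obtaining $Y\in\R^m$. Let $\hat x$ be a measurable minimiser of $|h(\cdot)-Y|$. Draw $\pi\in\Pi$ with probabilities $\chi_\pi(t_j,\hat x)$. Run this rule with times multiplied by $\delta^2$ and noise levels by $\delta$, on the readings $(Y_n-h_{i_n}(\hat x))/\delta$. Apply $a^*(t,\hat X_t)$, where $\hat X=\hat x+\delta\hat z$.

Condition on $X_{t_j}=x$ and put $Z^\delta=(X-\hat x)/\delta$. Since $h$ is bi-Lipschitz, $|Z_0^\delta|\lesssim|\xi|$ and $|\hat z_r|\lesssim\sup_{r'\le r}|Z_{r'}^\delta|+\sum_n|\xi_n|$. Gronwall's lemma gives
\begin{equation}\label{eq:mom}
\E\sup_r\big(|Z_r^\delta|+|\hat z_r|\big)^4\lesssim1+|x|^4 .
\end{equation}
If $(t_j,x)$ converges as $\delta\to0$, the first order condition for $\hat x$ shows that $Z_0^\delta\to-\eta(C^\top C)^{-1}C^\top\xi$. As in Step~2, $(Z^\delta,\hat z)$ then converges to the pair of Step~4, for each rule. The weights $\chi_\pi$ are continuous, and $\delta^{-2}\cH\lesssim|Z^\delta-\hat z|^2$. By \eqref{eq:mom}, the conditional cost of the block is therefore $\delta^4F^\delta(t_j,x)$, where
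\[
F^\delta\lesssim1+|x|^2,\qquad F^\delta\to m\eta^{-p}+F\quad\text{locally uniformly}.
\]
The bound \eqref{eq:mom} also gives $\E|X_t-\hat X_t|^2\lesssim\delta^2(1+\E|X_{t_{j(t)}}|^2)$. By Gronwall's lemma, $\E\sup|X-X^*|^2\to0$. We may thus pass to the limit in the sum over blocks:
\[
\limsup_{\kappa\to0}\delta^{-2}(V_\kappa-V_0)\le\frac1L\,\E\int_0^T\big(m\eta^{-p}+2+(L+1)\lambda(t,X_t^*)\big)\,\dl t .
\]
Let $L\to\infty$. Together with \eqref{eq:lower}, this proves the theorem.\qed

\subsection{Proof of Theorem~\ref{th:switch}}\label{app:switch}

Now put $\delta=\kappa^{1/(3+p)}$, so that a reading with noise $\delta\beta$ costs $\delta^3\beta^{-p}$. Write
\[
\nu(t,x)=\sigma^\top\nabla\psi,\qquad\mathsf m_t=\frac{q_t^*}{|\nabla\psi|}\,\dl S\ \text{ on }\Sigma_t,\qquad
I_L=\int_0^T\!\!\int_{\Sigma_t}\int_\R\tilde w_L(z,\nu)\,\dl z\,\dl\mathsf m_t\,\dl t .
\]
Let $I$ be the right side of \eqref{eq:switch}.

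\medskip\noindent\textbf{Step 1: the law of the state near the surface.}
Fix any strategy. Let $q_t$ be the law of $X_t$ on $\T^d$, and let $\bar b_t$ be the conditional mean of the drift given this projected state. Let $\mathsf g_t$ be the heat kernel of $\sigma W$ on $\T^d$. It\^o's formula gives
\begin{equation}\label{eq:duhamel}
q_t=\mathsf g_t*q_0-\int_0^t\nabla\mathsf g_{t-s}*(\bar b_sq_s)\,\dl s .
\end{equation}
The drift is bounded and $\|\nabla\mathsf g_t\|_{L^1}\lesssim t^{-1/2}$. When \eqref{eq:duhamel} is iterated, the $n$th term is at most $K^{n+1}/\Gamma(1+n/2)$ in $L^\infty$, and the remainder obeys the same bound in $L^1$. Hence the solution is unique for a given $\bar b$, and it is bounded uniformly over strategies. The last term of \eqref{eq:duhamel} is then a space-time convolution of a fixed integrable kernel with a uniformly bounded function. So the densities $q$ are equicontinuous on $[0,T]\times\T^d$.

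By Assumption~\ref{as:B}(iii) and compactness, $\{|\psi(t,\cdot)|\le\rho\}$ has volume $O(\rho)$, uniformly in $t$. Hence, for all strategies, $t$ and $\rho$,
\begin{equation}\label{eq:margin}
\PP\big(|\psi(t,X_t)|\le\rho\big)\lesssim\rho .
\end{equation}

Suppose that the expected loss tends to zero along a sequence of strategies. Since $\cH=|\psi|\,|a-a^*|$, the bound \eqref{eq:margin} gives $\E\int_0^T|\alpha_t-a^*(t,X_t)|\,\dl t\to0$. Every uniform limit point of $q$ then solves \eqref{eq:duhamel} with the optimal drift. Therefore
\begin{equation}\label{eq:qconv}
q\to q^*\quad\text{uniformly on }[0,T]\times\T^d .
\end{equation}
By Aronson's Gaussian lower bound for bounded drifts \cite{Ar}, $q_t^*>0$ everywhere for $t>0$.

Finally, let $\chi(z,\nu)$ be continuous and vanish for large $|z|$. Use $\psi$ as a local coordinate near $\Sigma_t$. As $\rho\to0$ and $t'\to t$ we obtain
\begin{equation}\label{eq:layer}
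\frac1\rho\int_{\T^d}\chi\Big(\frac{\psi(t',x)}\rho,\nu(t',x)\Big)q_{t'}^*(x)\,\dl x\longrightarrow\int_{\Sigma_t}\int_\R\chi(z,\nu)\,\dl z\,\dl\mathsf m_t ,
\end{equation}
and the left side is bounded. Under \eqref{eq:qconv}, we may replace $q^*$ by $q$ on the left.

\medskip\noindent\textbf{Step 2: the cell problem.}
The function $\ell$ is $2$-Lipschitz in $z$. So the cost of each strategy in \eqref{eq:cell2} is Lipschitz in $(z,\nu)$, with a constant depending only on $L$, and the same holds for $\tilde w_L$. The strategy $a=-\sgn z$, without readings, shows that $\tilde w_L$ has Gaussian decay in $z$, uniformly for bounded $\nu$. Thus $I_L<\infty$.

Conditioning at time $L$ gives
\[
\tilde w_{L+L'}(z,\nu)\ge\tilde w_L(z,\nu)+\E\,\tilde w_{L'}(z+\nu\cdot W_L,\nu).
\]
So $\int\tilde w_L\,\dl z$ is superadditive in $L$. By the lemmas of Fekete and Fatou, $I_L/L\to I\in[0,\infty]$.

We also need the following fact. Let $|z|\le1$, and let $\nu$ range over a compact set that excludes $0$.
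\begin{equation}\label{eq:pos}
\text{On $[0,1)$, an expected expenditure of at most $B$ forces an expected loss of at least $c(B)>0$.}
\end{equation}
To see this, fix $r\in[\frac12,1)$. By Markov's inequality, with probability at least $\frac12$ the expenditure up to time $r$ is at most $4B$ and the conditional mean of $z+\nu\cdot W_r$ is at most $1+2|\nu|$ in modulus. On this event, \eqref{eq:prec} and \eqref{eq:Pbounds} bound the conditional variance above and below. For Gaussian variables $\mathsf N$ in such a compact family, $\min_a\E\ell(\mathsf N,a)=\E|\mathsf N|-|\E\mathsf N|$ is bounded away from zero. This proves \eqref{eq:pos}. In particular $I\ge I_1>0$.

\medskip\noindent\textbf{Step 3: lower bound.}
Fix $L$ and $Z$, and let $t_j=jL\delta^2$. Condition on $\cF_{t_j}$. Put $x=X_{t_j}$, $z=\psi(t_j,x)/\delta$ and $\nu=\nu(t_j,x)$, and suppose that $|z|\le Z$. The process
\[
\tilde W_r=\sigma^{-1}(X_{t_j+\delta^2r}-x)/\delta,\qquad0\le r\le L,
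\]
is a Wiener process with a drift of size $O(\delta)$. By Girsanov's theorem, a change of measure with density $1+O(\delta)$ in $L^2$ makes it a Wiener process independent of the $\xi_n$. Under the new measure the rescaled readings follow the Gaussian model exactly. By \eqref{eq:taylor},
\begin{equation}\label{eq:lin}
\delta^{-1}\psi(t_j+\delta^2r,X_{t_j+\delta^2r})=z+\nu\cdot\tilde W_r+O(\delta^{1/2})(1+|\tilde W_r|^2).
\end{equation}

We claim that the conditional cost of the block is at least $\delta^3(\tilde w_L(z,\nu)-o(1))$, uniformly. We may assume that it is at most $\delta^3\tilde w_L(z,\nu)$. Replace $\psi$ by its linearisation \eqref{eq:lin}. On the same path $\tilde W$, stop reading and switch to $a=0$ just before the rescaled expenditure would exceed $\delta^{-1/2}$. This happens with probability $O(\delta^{1/2})$, so by Cauchy--Schwarz it adds $O(\delta^{1/4})$ to the rescaled cost. The stopped cost is $O(\delta^{-1/2}+\sup|\tilde W|)$, so the change of measure alters its mean by $O(\delta^{1/2})$. Under the new measure this mean is at least $\tilde w_L(z,\nu)$. The claim follows.

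For nearly optimal strategies we may assume that $\cE_\kappa=O(\delta^2)$, so that \eqref{eq:qconv} holds. Sum over the blocks, and apply \eqref{eq:layer} to $\tilde w_L$ times a cutoff supported in $|z|\le Z$. By \eqref{eq:margin}, the errors add up to $o(\delta^2)$. Letting $Z\to\infty$ and then $L\to\infty$ gives
\[
\liminf_{\kappa\to0}\delta^{-2}(V_\kappa-V_0)\ge\lim_{L\to\infty}I_L/L=I .
\]

\medskip\noindent\textbf{Step 4: holding an action.}
Choose $\eta>0$ with $G^\top G\succeq\eta^2I$. A \emph{fix at scale $\rho$} consists of reading all the sensors with noise $\eta\rho$, taking the least squares estimate, and adding Gaussian noise from the seed so as to obtain
\[
\hat x=X_t-\rho\sigma\zeta,\qquad\zeta\sim\mathcal N(0,I).
\]
Here $\zeta$ is independent of the past. The price is $O(\kappa\rho^{-p})$.

Let $\rho\le2\sqrt T$. Suppose that a fix at scale at most $\rho$ is taken at time $t$. If $|\psi(t,\hat x)|>R\rho$, hold the action $-\sgn\psi(t,\hat x)$ during $[t,t+\rho^2)$. On this interval
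\[
|\psi(s,X_s)-\psi(t,\hat x)|\le\rho\,\Xi,\qquad\Xi:=K\Big(1+|\zeta|+\rho^{-1}\sup_s|W_s-W_t|\Big).
\]
The variable $\Xi$ has Gaussian tails and is independent of the past. A loss occurs only if $\psi(s,X_s)$ and $\psi(t,\hat x)$ have opposite signs. In that case $\Xi>R$, $|\psi(t,X_t)|\le2\rho\Xi$, and $\cH\le2\rho\Xi$. By \eqref{eq:margin},
\begin{equation}\label{eq:hold}
\text{the expected loss per unit time from holding is }\lesssim\rho^2\,\E\big[\Xi^2\mathbf 1_{\{\Xi>R\}}\big]\lesssim\rho^2e^{-cR^2}.
\end{equation}
In the same way, for $R\ge1$,
\begin{equation}\label{eq:pass}
\PP\big(|\psi(t,\hat x)|\le R\rho\big)\lesssim R\rho .
\end{equation}
Both bounds remain true if the fix is taken only on an event determined by the past.

\medskip\noindent\textbf{Step 5: multiscale monitoring.}
Fix a large $L$. Put $R=\log L$, $R_k=(k+1)R$ and $\rho_k=2^k\sqrt L\,\delta$ for $0\le k\le k_*$, where $k_*$ is the first index with $\rho_k^2\ge T$. The intervals of level $k$ are $[j\rho_k^2,(j+1)\rho_k^2)\cap[0,T)$. The single interval of level $k_*$ is active. At the start $t$ of an active interval of level $k$, take a fix at scale $\rho_k$ and proceed as follows.
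\begin{itemize}
\item If $|\psi(t,\hat x)|>R_k\rho_k$, hold $-\sgn\psi(t,\hat x)$ throughout the interval.
\item Otherwise, if $k\ge1$, declare its subintervals of level $k-1$ active.
\item Otherwise $k=0$. Take a new fix $\hat x$ at scale $\delta$. If now $|\psi(t,\hat x)|>R\rho_0$, hold as above. If not, run the fine phase of Step~6.
\end{itemize}
There are $O(\rho_k^{-2})$ intervals of level $k$. By \eqref{eq:pass}, the expected price of all the fixes is at most a constant times
\[
\kappa+\sum_{k<k_*}\rho_k^{-2}\,R_{k+1}\rho_{k+1}\,\kappa\rho_k^{-p}+\rho_0^{-2}\,R\rho_0\,\kappa\delta^{-p}
\ \lesssim\ \kappa+\delta^2RL^{-1/2}.
\]
By \eqref{eq:hold}, the expected loss on all the held intervals is at most a constant times
\[
\sum_k\rho_k^2e^{-cR_k^2}\lesssim\delta^2Le^{-cR^2}.
\]
The constants here do not depend on $L$. So everything outside the fine phases costs at most $\ve_L\delta^2+o(\delta^2)$, where $\ve_L\to0$ as $L\to\infty$.

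\medskip\noindent\textbf{Step 6: the fine phase and the upper bound.}
Put $Z=R\sqrt L$, $\hat z=\psi(t,\hat x)/\delta\in[-Z,Z]$ and $\hat\nu=\nu(t,\hat x)$. The pair $(\hat z,\hat\nu)$ lies in a compact set. By the Lipschitz property of Step~2, finitely many strategies suffice to come within $1$ of $\tilde w_{L+1}(\hat z,\hat\nu)$ on this set. By stopping and dominated convergence, we may take them to have bounded expenditure and a bounded number of readings.

Select one of them measurably, and modify it by Lemma~\ref{lem:late}. Run it on the process
\[
\tilde W_{1+r}=\sigma^{-1}(X_{t+\delta^2r}-\hat x)/\delta,\qquad0\le r<L,
\]
which starts from $\tilde W_1=\zeta$. Readings of $G\tilde W$ are obtained by centring and rescaling readings of $CX$.

Let $F(\hat x,\zeta)$ be the cost on $[1,L+1)$ of the selected strategy in the Gaussian model, given $W_1=\zeta$. Then $F\lesssim1+|\zeta|$. For fixed $\hat x$, the Gaussian average of $F$ over $\zeta$ is at most $\tilde w_{L+1}(\hat z,\hat\nu)+1$. By the change of measure and the linearisation of Step~3, the actual conditional cost is
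\[
\delta^3\big(F(\hat x,\zeta)+O(\delta^{1/2})(1+|\zeta|^2)\big).
\]
With Step~5 and \eqref{eq:margin}, this already gives $\cE_\kappa=O(\delta^2)$. So \eqref{eq:qconv} holds.

Costs are nonnegative, and the conditional cost of the last fix and the fine phase depends on the past only through $X_t$. For an upper bound on the fine phase we may therefore ignore the requirement that the earlier tests were passed. The pair $(\hat x,\zeta)$ then has density $q_t(\hat x+\delta\sigma\zeta)$ with respect to the product of Lebesgue and Gaussian measure. By \eqref{eq:qconv} and uniform continuity, this density is $q_t^*(\hat x)+o(1)(1+|\zeta|)$. The set $\{|\hat z|\le Z\}$ has volume $O(Z\delta)$. So the expected cost of the fine phase on one interval is at most
\[
\delta^3\int_{\{|\hat z|\le Z\}}\big(\tilde w_{L+1}(\hat z,\hat\nu)+1\big)\,q_t^*(\hat x)\,\dl\hat x+o(\delta^4),
\]
uniformly in $t$. Sum over the intervals of level $0$ and use \eqref{eq:layer}:
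\[
\limsup_{\kappa\to0}\delta^{-2}(V_\kappa-V_0)\le\frac{I_{L+1}}L+O\Big(\frac ZL\Big)+\ve_L .
\]
The right side is finite, so $I<\infty$ by Step~3. Letting $L\to\infty$ proves \eqref{eq:switch}.

\medskip\noindent\textbf{Step 7: prescheduled strategies.}
Let $\rho=\kappa^{1/(4+p)}$. Take a fix at scale $\rho$ at each multiple of $\rho^2$, and hold the resulting action. The expenditure is $O(\kappa\rho^{-2-p})=O(\rho^2)$. The loss is $O(\rho^2)$, by \eqref{eq:hold} with $R=0$.

Conversely, take prescheduled strategies with $\cE_\kappa\le\rho^2$. Then \eqref{eq:qconv} holds and $\sum_n(\beta_n/\rho)^{-p}\le\rho^{-2}$. Cut $[T/2,T]$ into blocks of length $\rho^2$. For small $\kappa$, at least half of them have rescaled expenditure at most $8/T$, and these blocks are deterministic. By \eqref{eq:layer} and the positivity of $q^*$, at the start $t$ of such a block the event $|\psi(t,X_t)|\le\rho$ has probability $\gtrsim\rho$. On this event the conditional loss of the block is $\gtrsim\rho^3$, by \eqref{eq:pos} and the change of measure of Step~3 at scale $\rho$. The total expected loss is therefore $\gtrsim\rho^{-2}\cdot\rho\cdot\rho^3=\rho^2$.\qed

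\section{Proofs for Section~\ref{sec:explicit}}\label{app:explicit}

\subsection{Proof of Theorem~\ref{th:explicit}}\leavevmode

\medskip\noindent\textbf{Step 1: reduction to one cycle.}
Under any schedule, the components of $GW$ remain independent given the readings. Since $DW=DG^{-1}(GW)$, the integrand in \eqref{eq:cell} is $\sum_i\gamma_iP^i_r$, where $P_r^i$ is the conditional variance of $(GW_r)_i$. The cell problem thus splits into $d$ scalar problems, also for tilted prices.

Consider one of them, with $\gamma>0$ and a price $c(\beta)$. The variance grows at rate $\varsigma^2$, and a reading takes it from $x$ to $y$, where $\beta^{-2}=y^{-1}-x^{-1}$. We claim that the long-run value is
\begin{equation}\label{eq:cycle}
\lambda^c=\inf_{0<y<x}\Big[\gamma\,\frac{x+y}2+\frac{\varsigma^2}{x-y}\,c\big((y^{-1}-x^{-1})^{-1/2}\big)\Big].
\end{equation}
The bracket is the average cost of cycling between $y$ and $x$, which gives one inequality. For the other, let $\phi(P)=(\lambda^cP-\gamma P^2/2)/\varsigma^2$. Between readings, $\frac{\dl}{\dl r}\phi(P_r)=\lambda^c-\gamma P_r$. At a reading, \eqref{eq:cycle} gives
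\[
\phi(x)-\phi(y)=\frac{x-y}{\varsigma^2}\Big(\lambda^c-\gamma\,\frac{x+y}2\Big)\le c(\beta).
\]
Adding these relations, every schedule on $[0,L)$ costs at least $\lambda^cL-\max\phi$. This proves the claim. If $\gamma=0$, the value is zero.

\medskip\noindent\textbf{Step 2: proof of (i).}
Take $c(\beta)=\beta^{-p}$, and write $x=(1+\theta)P$, $y=(1-\theta)P$ with $0<\theta<1$. The bracket in \eqref{eq:cycle} becomes
\begin{equation}\label{eq:obj}
\gamma P+\varsigma^2Q(\theta)P^{-1-p/2},\qquad Q(\theta)=(2\theta)^{\frac p2-1}(1-\theta^2)^{-\frac p2}.
\end{equation}
For $p<2$, the function $Q$ tends to infinity at both ends of $(0,1)$, and its only critical point is $\theta_p$. For $p=2$, its infimum is $1$. Minimising over $P$ gives \eqref{eq:lam}, which proves (i).

For $p<2$, the optimal cycle has period $(x-y)/\varsigma^2=\Delta_*$, noise variance $xy/(x-y)=\beta_*^2$, and Kalman gain $1-y/x=\omega_p$. Its expenditure per unit time is $\frac2{4+p}\lambda_p$.

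\medskip\noindent\textbf{Step 3: proof of (iii).}
For $p<2$ and $\gamma>0$, the function \eqref{eq:obj} has compact sublevel sets in $(0,\infty)\times(0,1)$ and a unique minimiser. Multiply the price by $1+\ve\varphi_i(t,x,\beta)$. The minimisers in \eqref{eq:cycle} then converge to the unperturbed one as $\ve\to0$. Evaluating each of the two objectives at the minimiser of the other gives
\[
\lim_{\ve\to0}\frac{\lambda^{\ve\varphi}-\lambda}\ve=\frac2{4+p}\sum_i\lambda_p(\gamma_i,\varsigma_i)\,\varphi_i\big(t,x,\beta_*(\gamma_i,\varsigma_i)\big).
\]
The difference quotients are bounded by $\lambda\sup|\varphi|$.

Let $A_\kappa$ be the left side in (iii). Then $\delta^{-2}\cE_\kappa^{\ve\varphi}(u_\kappa)=\delta^{-2}\cE_\kappa(u_\kappa)+\ve A_\kappa$. By Theorem~\ref{th:smooth} and \eqref{eq:lower}, for small $\ve$ of either sign,
\[
\liminf_{\kappa\to0}\ve A_\kappa\ge\E\int_0^T(\lambda^{\ve\varphi}-\lambda)(t,X_t^*)\,\dl t .
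\]
Divide by $|\ve|$ and let $\ve\to0$ from each side. This proves (iii).

\medskip\noindent\textbf{Step 4: stability of the algorithm.}
Fix $\ve>0$. The values of $\Delta_*$ and $\beta_*$ used by the algorithm are continuous in $(t,x)$ and bounded above and below. Put $e=(h(X)-\hat h)/\delta$. Between readings, $e_i$ follows the increments of $h_i(X)/\delta$. At a reading it becomes $(1-\omega_p)e_i-\omega_p\beta_*\xi$. Let $\mathcal I_l=[t-K(l+1)\delta^2,t]\cap[0,T]$, where $K$ bounds $\Delta_*$. Unrolling the recursion gives
\[
|e(t)|\lesssim\sum_{l\ge0}(1-\omega_p)^l\Big(\delta^{-1}\sup_{s,s'\in\mathcal I_l}|X_s-X_{s'}|+\sum_{\tau_n\in\mathcal I_l}|\xi_n|\Big).
\]
The readings in $\mathcal I_l$ are among the first $O(l+1)$ made from a deterministic time on. Also $\sigma$ is bounded and $|b|\lesssim1+|X|+\delta|e|$. Hence
\[
\|e(t)\|_{L^4}\lesssim1+\delta\sup_{s\le t}\|X_s\|_{L^4}+\delta^2\sup_{s\le t}\|e(s)\|_{L^4}.
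\]
These norms are finite for fixed $\delta$, and the last term can be absorbed when $\delta$ is small. Gronwall's lemma then gives $\E\sup|X-X^*|^4\to0$ and $\sup_t\|e(t)\|_{L^4}\lesssim1$.

\medskip\noindent\textbf{Step 5: proof of (ii).}
Cut time into blocks of length $L\delta^2$ and condition at the start of a block other than the first. The data are the time, the state, the error $e$, and the rescaled times and noise levels of the booked readings. Suppose that these data converge as $\delta\to0$, with $(t,x)$ the limit of the first two.

The rescaled error then converges to that of the following Gaussian filter. The signals are independent Wiener processes with volatilities $\varsigma_i$. After its booked reading, sensor $i$ is read with the constant period and noise \eqref{eq:tuning}, evaluated at $(\gamma_i+\ve,\varsigma_i)(t,x)$, and with gain $\omega_p$. The components of this error are independent, and their means decay geometrically. By Step~2, their variances converge geometrically to the optimal cycle for $\gamma_i+\ve$. The rescaled cost of the block is therefore asymptotically at most
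\[
L\sum_i\lambda_p(\gamma_i+\ve,\varsigma_i)+K'(1+|e|^2),
\]
locally uniformly in the data, with $K'$ independent of $L$.

For fixed $L$ the rescaled conditional cost is $O(1+|x|^2+|e|^2)$, which is uniformly integrable by Step~4. The first and last blocks cost $O(\delta^4)$. Summing over the blocks and letting $L\to\infty$ gives
\[
\limsup_{\kappa\to0}\delta^{-2}\cE_\kappa(u_{\kappa,\ve})\le\sum_i\E\int_0^T\lambda_p(\gamma_i+\ve,\varsigma_i)(t,X_t^*)\,\dl t .
\]
Let $\ve\to0$, and use (i) and Theorem~\ref{th:smooth}.\qed

\end{document}
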